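# The Exact Limit of Robust Few-Shot Learning in Gaussian Shared-Representation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust meta-learning methods use a small clean validation set to reweight training tasks, most of which may be out of distribution (OOD). We determine how much any such method can recover in the following model. Clean tasks share an $r$-dimensional subspace of $\mathbb R^d$, and their inputs are standard Gaussian outside it. Inside it, features and labels follow an arbitrary fixed law with finite feature moments. Each training task is clean with probability $\alpha$, and is otherwise chosen by an adversary who does not see the validation set.

As $d\to\infty$ with the model fixed, the optimal squared subspace error is an integer $h(\alpha)$. It is the largest dimension of a part of the representation whose maximal leakage is at most $\log(1/\alpha)$. No learner that uses $o(d)$ validation tasks and outputs $o(d)$ features does better. A nested reweighting algorithm attains $h(\alpha)+\epsilon$ with a bounded number of features and polynomially many training tasks. If first moments of the validation data span the representation, then $d^{1+\epsilon}$ training tasks and $d^{1-c}$ validation tasks suffice for some $c>0$, and the exponent of the running time is an absolute constant. For binary few-shot classification with symmetric random linear heads and noisy labels, we obtain an exact all-or-nothing threshold for the OOD ratio.

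## 1 Introduction

A meta-learner extracts structure shared by its training tasks, so that a new task needs only a few examples. For MAML (Finn et al. 2017), much of this structure is a shared representation (Raghu et al. 2020; Collins et al. 2022). Large task collections, however, contain irrelevant tasks and wrong labels.

Killamsetty et al. (2022) address this with NestedMAML, which learns task weights from a small clean validation set. They compare it with a *skyline* that is trained after the OOD tasks have been removed. In some experiments it comes close to the skyline with 90% OOD tasks. Their theorem bounds the gradient of a one-step validation objective for strongly convex losses. It leaves open when the clean structure can be recovered at all, and at what cost.

The answer must depend on the tasks. Suppose each task consists of $n$ Gaussian inputs with binary labels, and that $\alpha\le2^{-n}$. The adversary can then add tasks that make all label patterns equally likely, so the training set carries no information. With real-valued linear responses, no OOD ratio below 100% permits this. We show that a generalization of this attack is the only obstacle: a direction can be hidden exactly when the adversary can make it look like independent Gaussian noise.

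**Our contributions** concern the model of Section 3, with $d\to\infty$ and all other model parameters fixed.

1. We give an exact formula $h(\alpha)$ for the optimal error of a low-dimensional learned representation. The task-specific heads may be arbitrary nonlinear functions, and the OOD tasks may form any constant fraction of the data (Theorems 1 and 2).
2. Under a first-moment condition on the validation tasks, a validation set that is too small to learn from by itself lets us approach this limit with nearly linearly many training tasks. The running time is a polynomial whose degree does not depend on the model, the OOD ratio or the accuracy (Theorem 3).
3. We evaluate the formula for several few-shot models. Take $n$ binary examples per task, symmetric random linear heads and label-flip rate $\eta$. The representation is recoverable if $\alpha\,2^{n-1}((1-\eta)^n+\eta^n)>1$. Otherwise the adversary can hide all of it (Proposition 1).

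## 2 Related Work

Validation-based reweighting was developed by Ren et al. (2018) and Shu et al. (2019), and was extended to tasks by Killamsetty et al. (2022). Shared low-dimensional representations are a standard model of meta-learning (Du et al. 2021; Tripuraneni et al. 2021). Kong et al. (2020) allow a small fraction of adversarial tasks in mixed linear regression.

Learning from mostly adversarial data and a few trusted samples is the semi-verified model of Charikar et al. (2017). The usual method computes a list of candidates and uses the trusted samples to select one. Das et al. (2023) and Diakonikolas et al. (2025b) construct such lists for batched linear regression. Two results are closest to our characterization.

* Chen et al. (2025) estimate a Gaussian mean to arbitrary accuracy with a list whose size does not depend on $d$.
* Meister and Valiant (2018) find a threshold for the clean fraction that is exponential in the batch size, in a discrete crowdsourcing model.

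Both give explicit rates for one model. Our result has no explicit rate, but it gives the exact limit for every model satisfying Assumption 1. Without trusted data, statistical query lower bounds indicate that the exponent of $d$ must depend on the model, even for Gaussian means (Diakonikolas et al. 2018). Theorem 3 avoids this dependence by using validation data inside the search.

Several of our tools are known. Searching for non-Gaussian directions by Gaussian integration by parts is due to Blanchard et al. (2006). Diakonikolas et al. (2025a) grow a subspace from conditional Hermite moments, for Gaussian inputs with corrupted labels. Our adversary also controls the inputs. We use the spectral filter of Diakonikolas et al. (2016) in a soft form. Richard and Montanari (2014) contract a tensor with side information, and our first-moment condition is that of inverse regression (Li 1991). The quantity in our formula is a Shtarkov (1987) sum. For Gaussian features, its logarithm is the maximal leakage of Issa et al. (2020).

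## 3 Preliminaries

### Notations

A task is a pair $(Y,X)$. The columns of $X\in\mathbb R^{d\times n}$ are its $n$ support and query inputs. The labels $Y$ lie in a fixed Euclidean space $\mathcal Y$, and may be discrete. We write $x\in\mathbb R^D$, with $D=dn$, for $X$ viewed as a vector.

For a subspace $V$, let $\Pi_V$ be its orthogonal projector, and let $V^n$ be the space of matrices with all $n$ columns in $V$. *Adding* a vector of $\mathbb R^D$ to $V\subseteq\mathbb R^d$ means adding its $n$ columns. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

We write $\gamma(F)$ for the mean of $F(x)$ under $N(0,I_D)$. The Hermite tensors are $\mathrm{He}_1(x)=x$, $\mathrm{He}_2(x)=xx^\top-I$, and so on. Limits are taken as $d\to\infty$, uniformly over representations and adversaries. "With high probability" means with probability $1-o(1)$.

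### Tasks with a Shared Representation

**Assumption 1.** There is an unknown $B\in\mathbb R^{d\times r}$ with orthonormal columns such that a clean task satisfies
$$X=BZ+(I-BB^\top)G,\qquad (Y,Z)\sim\pi. \tag{1}$$
Here $G$ is an independent standard Gaussian matrix. The law $\pi$ on $\mathcal Y\times\mathbb R^{r\times n}$ does not depend on $d$, and all moments of $Z$ are finite.

For example, each task may draw its own neural network and apply it to Gaussian features. It may instead draw class prototypes and generate features around them. Random label noise is part of $\pi$.

## 4 Methodology

### Problem Formulation

Each of $M$ training tasks is independently clean with probability $\alpha\in(0,1)$. An adversary chooses the remaining tasks after seeing $B$ and the clean training tasks.

The learner also receives $N$ independent validation tasks, which the adversary does not see. They satisfy Assumption 1 with the same $B$ and a fixed law $\pi'$ with $n'$ inputs per task. The usual case is $\pi'=\pi$.

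The learner outputs a subspace $V$, whose error is
$$\operatorname{err}(V)=\|(I-\Pi_V)B\|_F^2\in[0,r].$$
If $\dim V=r$ and the error is $\epsilon$, then a suitable orthonormal basis of $V$ reproduces the features $Z$ of a new clean task with mean square error $O(\epsilon)$.

The next assumption is used only where stated.

**Assumption 2.** There is a known bounded map $\Phi:\mathcal Y\to\mathbb R^{n'\times q}$ such that $\Gamma=\mathbb E_{\pi'}[Z\Phi(Y)]$ has rank $r$.

This holds when there are finitely many validation classes and their means span the representation. It also holds when the validation set consists of $r$ fixed halfspace tasks with linearly independent heads, each with $N$ Gaussian examples. In that case a draw from $\pi'$ contains one example from each task, and $\Phi(Y)=\operatorname{diag}(Y)$.

### Hideable Directions

Let $U\subseteq\mathbb R^r$ be a subspace. Split the features as $Z=Z_U+Z_\perp$, with columns in $U$ and $U^\perp$ respectively. Let $\lambda$ be the law of $\Xi=(Y,Z_\perp)$ under $\pi$, and let $\gamma_U$ be the standard Gaussian law on $U^n$.

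**Definition 1.** If $(\Xi,Z_U)$ has a density $\varrho$ with respect to $\lambda\otimes\gamma_U$, set
$$S(U)=\int\operatorname*{ess\,sup}_z\varrho(\xi,z)\,\lambda(d\xi).$$
Otherwise set $S(U)=\infty$. Call $U$ *hideable* if $S(U)\le1/\alpha$, and define
$$h(\alpha)=\max\{\dim U: U\text{ is hideable}\}.$$

We call $\log S(U)$ the maximal leakage of $U$. The zero subspace is always hideable. For standard Gaussian features and finitely many label patterns,
$$S(U)=\mathbb E_{Z_\perp}\sum_y\operatorname*{ess\,sup}_{z\in U^n}\Pr(Y=y\mid Z=Z_\perp+z). \tag{2}$$

### The Nested Subspace Reweighting Algorithm

Nested Subspace Reweighting (NSR) has a depth parameter $K\ge2$. It builds subspaces $\{0\}=V_0\subseteq\dots\subseteq V_K$, with projectors $\Pi_j$. Each level reweights the tasks using features found at earlier levels. It then adds directions in which the reweighted inputs are not Gaussian.

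The variant NSR-T uses full moment tensors and no validation data. The variant NSR-V uses validation data to replace these tensors by matrices. Put $\mu=B\Gamma$, with the convention that $\Gamma=I_r$ and $q=r$ for NSR-T.

**Weights.** Task $i$ has a weight $w_i\in[0,1]$, initially one. Write
$$Q[F]=\frac1M\sum_iw_iF(Y_i,x_i).$$
Given a feature map $\varphi$, the procedure $\mathrm{Filter}(\varphi,\Lambda)$ repeats the following step while $\|Q[\varphi\varphi^\top]\|>\Lambda$. It takes a top unit eigenvector $s$, computes $\tau_i=\langle s,\varphi(x_i)\rangle^2$, and multiplies each positive $w_i$ by $1-\tau_i/\max_{l:w_l>0}\tau_l$.

**Gates.** Let $f_0=1$. Fix a sequence $f_1,f_2,\dots$ that is uniformly dense among the continuous, compactly supported functions $\mathcal Y\times\mathbb R^{q\times n}\to[0,1]$. Level $i$ produces a finite set $\mathcal A_i$ of candidates for $\Pi_i\mu$, with $\mathcal A_0=\{0\}$. The *gates* at level $j$ are the additional task weights
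$$g=f_l(Y,A^\top X),\qquad 0\le l\le K,\quad A\in\mathcal A_0\cup\dots\cup\mathcal A_{j-1}.$$

> **Algorithm 1: NSR-T**
>
> 1. Keep $M=D^{2K+1}$ tasks. Run Filter with $\varphi=(\mathrm{He}_1,\dots,\mathrm{He}_K)$ and $\Lambda=K\kappa$. The constant $\kappa=\kappa(\pi,K)$ is given in Appendix B.
> 2. For $j=1,\dots,K$, start from $V_j=V_{j-1}$ and do the following.
>    * For every gate $g$ and every $1\le p\le K$, flatten $Q[g\,\mathrm{He}_p]$ to a $D\times D^{p-1}$ matrix. Add its left singular vectors with singular value above $1/K$.
>    * Let $\mathcal A_j$ be a $(\Lambda nK)^{-1/2}$-net of the $d\times q$ matrices with columns in $V_j$ and Frobenius norm at most $\|\Gamma\|_F$.
> 3. Return $V_K$.

**Residuals and probes.** The entries of $\mu^\top(I-\Pi_j)X$ are $qn$ linear forms $\langle v,x\rangle$. We call their coefficient vectors $v$ the *residuals of level $j$*. They are unknown, are orthogonal to $V_j^n$, and have norm at most $\|\Gamma\|_F$.

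NSR-V splits the validation set into a constant number of equal folds and uses each fold once. The average $\hat\mu$ of $X\Phi(Y)$ over a fold has mean $\mu$. A *probe* for a residual is obtained by replacing $\mu$ with a fresh $\hat\mu$ in its definition. For a smooth function $F$ on $\mathbb R^D$, define
$$\mathcal HF=(xx^\top-I)F-x\nabla F^\top-\nabla F\,x^\top+\nabla^2F. \tag{3}$$
Integration by parts gives $\gamma(\mathcal HF)=0$ for every polynomial $F$.

> **Algorithm 2: NSR-V**, with $0<\epsilon<1$, $c=\epsilon/(10K)$ and $b=d^c$
>
> 1. Keep $M=\lceil d^{1+\epsilon}\rceil$ training tasks and $\lceil d^{1-c}\rceil$ validation tasks. Set $w_i=0$ if $\|x_i\|^2>2D$. Run Filter with $\varphi=(x,\frac{\sqrt M}{D}(xx^\top-I))$ and $\Lambda=\log^3d$.
> 2. For $j=1,\dots,K$, start from $V_j=V_{j-1}$ and do the following.
>    * Add $Q[gx]$ for every gate $g$.
>    * For every gate $g$ and every list of $0\le p\le2K$ residuals of levels $1,\dots,j-1$, with repetition allowed, draw fresh probes $u_1,\dots,u_p$. Form $\widehat T=Q[g\,\mathcal H\prod_l\langle u_l,\cdot\rangle]$. Add the eigenvectors of $\widehat T$ whose eigenvalues exceed $1/K$ in absolute value.
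>    * For every residual of level $j$, draw a probe $u$, and set $w_i=0$ whenever $|\langle u,x_i\rangle|>b$.
>    * Set $\mathcal A_j=\{\Pi_j\hat\mu\}$, using a fresh fold.
> 3. Return the span of the top $r$ left singular vectors of $\Pi_K\hat\mu$, using a fresh fold.

The noise in a probe can be polynomially larger than its signal. The correction terms in (3) nevertheless make $\widehat T$ accurate in operator norm. As a result, the two variants have the same guarantee.

**Lemma 1.** *Fix $K$, and suppose Assumption 1 holds. For NSR-V, suppose also that Assumption 2 holds. With high probability, the final weights satisfy the following.*

* *(a) The clean tasks lose total weight at most $(1/K+o(1))M$.*
* *(b) $Q[\langle v,x\rangle^2]\le2\|v\|^2$ for all $v\perp V_1^n$.*
* *(c) For each $i$, some $A_i\in\mathcal A_i$ satisfies $Q[\|(A_i-\Pi_i\mu)^\top X\|_F^2]\le1/K+o(1)$.*
* *(d) Let $g=f_l(Y,A_i^\top X)$ with $l\le K$. Let $m=\prod_{s=1}^p\langle v_s,x\rangle$, where $p\le K/2$ and the $v_s$ are residuals of distinct levels above $i$. Then*
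$$Q[m^2]\le C_p,\qquad |Q[gm]-Q[g]\gamma(m)|\le C_p/K+o(1).$$

*The constant $C_p$ depends only on $p$ and $\Gamma$. Moreover, $\dim V_K=O(1)$ for NSR-T, and $\dim V_K=o(d^{1-c})$ for NSR-V.*

Appendix B contains the proof.

### Optimality of the Algorithm

Table 1 collects the results. All of them require Assumption 1, and their constants may depend on the model and on $\epsilon$.

| Learner | Training tasks | Validation tasks | Output dimension | Error |
|---|---|---|---|---|
| Any | Any number | $o(d)$ | $o(d)$ | $\ge h(\alpha)-o(1)$ |
| NSR-T | $d^{C}$ | None | $\le C$ | $\le h(\alpha)+\epsilon$ |
| NSR-V, with Assumption 2 | $d^{1+\epsilon}$ | $d^{1-c}$ | $r$ | $\le h(\alpha)+\epsilon$ |

*Table 1: Worst-case error of the learned representation.*

**Theorem 1.** *Suppose Assumption 1 holds and $N=o(d)$. For any $M$, every learner whose output has dimension $o(d)$ satisfies*
$$\sup_{B,\ \mathrm{adversary}}\mathbb E\operatorname{err}(V)\ge h(\alpha)-o(1).$$
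*This holds even if the learner knows $\pi$, $\pi'$ and $\alpha$, and the OOD tasks are i.i.d.*

**Theorem 2.** *Suppose Assumption 1 holds. For every $\epsilon>0$ there are constants $K$ and $C$ with the following property. Given $M\ge d^C$ training tasks, NSR-T runs in time $O(d^C)$ and returns a subspace of dimension at most $C$. With high probability its error is at most $h(\alpha)+\epsilon$.*

*If $N\to\infty$, however slowly, the same error is attainable with output dimension $r$ in each of two cases:*

* *(i) Assumption 2 holds.*
* *(ii) $\pi'=\pi$, this law is known, and $h(\alpha)=0$.*

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. For every $\epsilon\in(0,1)$ there are $K$ and $c>0$ with the following property. Given $M\ge d^{1+\epsilon}$ and $N\ge d^{1-c}$, NSR-V returns an $r$-dimensional subspace whose error is at most $h(\alpha)+\epsilon$ with high probability. It runs in time $O(d^{C_0})$ for an absolute constant $C_0$.*

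Running times count real arithmetic operations, with eigendecomposition treated as a polynomial-time primitive.

**Corollary 1.** *Suppose Assumption 1 holds, $\pi'=\pi$ is known, $N\to\infty$ and $N=o(d)$. An $r$-dimensional representation can be learned to arbitrarily small error against every adversary, given enough training tasks, if and only if $S(U)>1/\alpha$ for every line $U\subseteq\mathbb R^r$.*

The proofs are in Appendix C. For the upper bounds, we find a run of levels over which the residuals barely change. On this run, Lemma 1 forces the unrecovered features to look like independent Gaussian noise in the weighted training set. Since that set retains almost all the clean weight, the unrecovered directions must be hideable.

## 5 Examples

We use the formula to answer two questions. **Q1:** How do task size and label noise affect the tolerable OOD ratio? **Q2:** Are there tasks for which every OOD ratio below 100% is tolerable?

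**Proposition 1.** *Under Assumption 1, the following hold.*

* *(a) If a task consists of $n$ i.i.d. examples from one fixed law, then $h_n(\alpha)=h_1(\alpha^{1/n})$, where the subscript is the task size.*
* *(b) Let $Z$ be standard Gaussian. Let each task draw an independent head $\theta$ from a symmetric law that gives probability zero to every hyperplane through the origin. Flip each label $\operatorname{sign}\langle\theta,z_j\rangle$ independently with probability $\eta<1/2$. Then*
$$h(\alpha)=\begin{cases}0,&\alpha\,2^{n-1}\big((1-\eta)^n+\eta^n\big)>1,\\ r,&\text{otherwise.}\end{cases}$$
* *(c) Let $\theta$ be a random vector with $\Pr(\langle\theta,u\rangle\ne0)>0$ for every $u\ne0$. Then $h(\alpha)=0$ for all $\alpha\in(0,1)$ in both of the following models.*
  * *Regression: $Z$ is standard Gaussian and $y_j=\langle\theta,z_j\rangle+e_j$, with $(\theta,e)$ independent of $Z$.*
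  * *Prototype classification: each column of $Z$ is a prototype distributed as $\theta$, plus independent standard Gaussian noise.*

Appendix D contains the proof. Parts (a) and (b) answer Q1, and part (c) answers Q2. Table 2 evaluates part (b) at the largest OOD ratio used by Killamsetty et al.

| Label-flip rate | 0% | 20% | 30% | 40% |
|---|---|---|---|---|
| Smallest sufficient $n$ | 5 | 7 | 9 | 17 |

*Table 2: Task sizes needed in Proposition 1(b) with 90% OOD tasks. With one example fewer, the whole representation can be hidden.*

Intermediate values of $h$ also occur. Take $r=2$, $n=1$, a standard Gaussian feature vector $(z^{(1)},z^{(2)})$, and $Y=(\operatorname{sign}z^{(1)},z^{(2)})$. The first coordinate axis has $S=2$, while $S(\mathbb R^2)=\infty$. Hence $h(\alpha)=1$ for $\alpha\le1/2$.

## 6 Conclusion

In Gaussian shared-representation models, maximal leakage determines how much of the representation OOD tasks can hide. A validation set of size $o(d)$ cannot lower this limit. It can reduce the output to $r$ features in the cases covered by Theorem 2. Under Assumption 2, it also makes the limit approachable with nearly linearly many training tasks in fixed polynomial time.

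The results are asymptotic. The depth $K$ comes from a compactness argument, so we have no explicit bound on $K$ or $c$, and we do not claim that the algorithms are practical. The thresholds rely on exact Gaussian tails. We also do not show that the NestedMAML iteration attains the limit.

# Supplementary Material

## A Standard Tools

We use two inequalities from Tropp (2015, Theorems 4.1.1 and 5.1.1). For symmetric $D\times D$ matrices $L_k$ and independent standard normal variables $\zeta_k$,
$$\mathbb E\Big\|\sum_k\zeta_kL_k\Big\|\le\sqrt{2\log(2D)}\,\Big\|\sum_kL_k^2\Big\|^{1/2}. \tag{4}$$
For independent positive semidefinite $D'\times D'$ matrices $W_i$ of norm at most $R$,
$$\mathbb E\Big\|\sum_iW_i\Big\|\le2\Big\|\sum_i\mathbb EW_i\Big\|+R\log D'. \tag{5}$$

Wick's formula expands $\prod_l\langle v_l,x\rangle$ as a sum over partial pairings of its factors. Each pair contributes the inner product of its two vectors. The $s$ unpaired vectors contribute their contraction with $\mathrm{He}_s(x)$. The complete pairings sum to the Gaussian mean of the product.

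We also use that a Gaussian law, possibly degenerate, is determined by its moments. Finally, a $(d-r)\times o(d)$ standard Gaussian matrix has squared least singular value at least $d/2$ with high probability.

## B Proof of Lemma 1

**Lemma 2.** *Suppose $\|M^{-1}\sum_{i\text{ clean}}w_i\varphi(x_i)\varphi(x_i)^\top\|\le\kappa$ initially. Then $\mathrm{Filter}(\varphi,\Lambda)$ stops within $M$ steps and removes clean weight at most $\kappa M/\Lambda$.*

*Proof.* Each step sets a positive weight to zero. The weight removed from task $i$ is proportional to $w_i\tau_i$. These numbers sum to at most $\kappa M$ over the clean tasks, and to more than $\Lambda M$ over all tasks. So the clean tasks bear at most a fraction $\kappa/\Lambda$ of the total removed weight, which is at most $M$. ∎

**Lemma 3.** *For a clean task and any order-$p$ tensor $T$, we have $\mathbb E\langle T,\mathrm{He}_p(x)\rangle^2\le C(\pi,p)\|T\|_F^2$.*

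*Proof.* In suitable orthonormal coordinates, $x=(z,\zeta)$, where $z\in\mathbb R^{rn}$ and $\zeta$ is an independent standard Gaussian vector. Expand the polynomial in normalized Hermite polynomials as $\sum c_{I,J}H_I(z)H_J(\zeta)$. Then $\sum c_{I,J}^2\le p!\|T\|_F^2$. Orthogonality in $\zeta$ and Cauchy–Schwarz bound the second moment by
$$p!\,\|T\|_F^2\;\mathbb E\sum_{|I|\le p}H_I(z)^2.$$
The last expectation is finite and does not depend on $d$. ∎

### B.1 The Variant NSR-T

By Lemma 3, the clean second-moment matrix of $\varphi$ has norm at most a constant, which we call $\kappa-1$. Also $\mathbb E\|\varphi\|^4=O(D^{2K})$. Hence $M^{-1}\sum_{i\text{ clean}}\varphi(x_i)\varphi(x_i)^\top$ has expected squared Frobenius distance $O(D^{2K}/M)=o(1)$ from its mean. Lemma 2 now gives (a).

After filtering, Cauchy–Schwarz gives $\|Q[g\,\mathrm{He}_p]\|_F^2\le\Lambda$. Each tensor therefore contributes at most $\Lambda K^2$ singular vectors. The size of each net is bounded in terms of $\dim V_j$ and constants. By induction, all dimensions and all numbers of gates are bounded independently of $d$.

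The filter also gives
$$Q[\|A^\top X\|_F^2]\le\Lambda n\|A\|_F^2\quad\text{for every }A. \tag{6}$$
This proves (c), by the choice of the net. The tensor with $g=1$ and $p=2$ at level one proves (b).

For (d), all the vectors in $m$ are orthogonal to $V_{i+1}^n$. By Wick's formula, $Q[gm]-Q[g]\gamma(m)$ is a bounded linear combination of their contractions with the tensors $Q[g\,\mathrm{He}_s]$, $1\le s\le p$. Each contraction is at most $\|\Gamma\|_F^s/K$ in absolute value. The same expansion for $m^2$, with $g=1$, gives $Q[m^2]\le C_p$. ∎

### B.2 The Variant NSR-V

**The filter.** With high probability, the norm test removes $o(M)$ clean tasks. Every remaining task has $\|\varphi\|^2=O(M)$. Since $M\le D^2$ for large $d$, Lemma 3 bounds the clean population second moment of $\varphi$ by a constant.

By (5) and Markov's inequality, Lemma 2 applies with $\kappa=\log^2d$, with high probability. The filter then removes $o(M)$ clean weight.

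Put $\Lambda_2=\Lambda D^2/M\ge\Lambda\ge1$. For scalar functions $\psi$ and vector functions $R$, Cauchy–Schwarz gives
$$\|Q[(xx^\top-I)\psi]\|_F^2\le\Lambda_2Q[\psi^2],\qquad \|Q[Rx^\top]\|_F^2\le\Lambda Q[\|R\|^2]. \tag{7}$$
We also have $Q[\langle s,x\rangle^2]\le\Lambda\|s\|^2$, and hence (6). All these bounds persist when the weights decrease or are multiplied by a gate.

**The probes.** A fold has $N_0=\Theta(d^{1-c})$ tasks. By (1), and conditionally on earlier steps, the error of a probe is $e=e'+e''$, where:

* $\mathbb E\|e'\|^2=O(1/N_0)$;
* given the labels in the fold, $e''$ is a centered Gaussian with covariance at most $O(1/N_0)I$.

The same decomposition shows that, for every $V$ chosen before the fold is used,
$$\mathbb E\|\Pi_V(\hat\mu-\mu)\|_F^2=O\big((1+\dim V)/N_0\big). \tag{8}$$

**Lemma 4.** *Let $F$ and the gate $g$ be fixed before a probe with error $e$ is drawn. Suppose $|F|$, $\|\nabla F\|$ and $\|\nabla^2F\|_F$ are at most $\beta$ on the support of $Q$. Then*
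$$\mathbb E\big\|Q[g\,\mathcal H(\langle e,\cdot\rangle F)]\big\|=O\Big(\beta\sqrt{\Lambda\Lambda_2\log d/N_0}\Big).$$

*Proof.* Absorb $g$ into the weights, and call the matrix $L(e)$. It is symmetric and linear in $e$. For a unit vector $s$, set
$$P=xF-\nabla F,\qquad R=(\nabla^2F)s-Fs-\langle x,s\rangle\nabla F.$$
The product rule gives
$$\mathcal H(\langle e,\cdot\rangle F)=\langle e,x\rangle\mathcal HF-Pe^\top-eP^\top.$$
Also $(\mathcal HF)s=x\langle P,s\rangle+R$. Therefore $L(e)s=J_se$, where
$$J_s=Q\big[(xx^\top-I)\langle P,s\rangle+Rx^\top-Ps^\top\big].$$
We have $Q[\langle P,s\rangle^2]\le4\Lambda\beta^2$, $Q[\|R\|^2]\le9\Lambda\beta^2$ and $\|Q[P]\|\le2\sqrt\Lambda\,\beta$. By (7),
$$\|J_s\|_F\le\sigma:=7\beta\sqrt{\Lambda\Lambda_2}.$$
It follows that $\|L(e')\|\le\sigma\|e'\|$. For every orthonormal basis $(o_k)$, we also have
$$\Big\|\sum_kL(o_k)^2\Big\|=\sup_{\|s\|=1}\|J_s\|_F^2\le\sigma^2.$$
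Apply (4) to $L(e'')$ in an eigenbasis of the conditional covariance of $e''$, and add the two bounds. ∎

**Truncation.** Call a probe *regular* if $\|e\|\le b/2$ and $|\langle e,x_i\rangle|\le b/2$ for every task that passed the norm test. We have $\sqrt{d/N_0}\log d=o(b)$. Markov's inequality for $e'$ and a Gaussian union bound for $e''$ show that a probe is regular with high probability. There are constantly many probes, so all of them are regular with high probability.

A task removed by a regular probe for $v$ has $|\langle v,x\rangle|>b/2$. The truncations therefore remove total $Q$-mass $O(\Lambda/b^2)=o(1)$. This proves (a).

A surviving task has $|\langle v,x\rangle|\le3b/2$. Consider any product of at most $2K$ forms given by earlier residuals or their regular probes. It satisfies the bounds in Lemma 4 with
$$\beta=4K^2(2b)^{2K}=O(d^{\epsilon/5}).$$

**Accuracy of the matrices.** Let $Q_j$ denote $Q$ at the start of level $j$. For each $\widehat T$ at that level, let $T$ be the same matrix with true residuals in place of probes.

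Replace the probes one at a time. Each difference has the form treated in Lemma 4, with $F$ independent of the probe being replaced. Apply that lemma on the event that the other probes in $F$, and the probes from earlier levels, are regular. Up to logarithmic factors, its bound is $d^{\epsilon/5-\epsilon/2+c/2}$, which tends to zero polynomially.

Thus $\|\widehat T-T\|=o(1)$ with high probability. By the construction of $V_j$,
$$\|Tv\|\le2\|v\|/K\quad\text{for all }v\perp V_j^n. \tag{9}$$
The case $j=1$, $g=1$, $p=0$ proves (b).

By (3) and (7), $\|T\|_F\le4\beta\sqrt{\Lambda_2}$. By Weyl's inequality, each $\widehat T$ contributes at most $4K^2\|T\|_F^2$ eigenvectors. Hence
$$\dim V_K\le d^{1-3\epsilon/5}\log^{O(1)}d=o(N_0/\Lambda).$$
This proves the dimension bound. Together with (6) and (8), it also proves (c).

**Second moments.** Let $v_1,\dots,v_p$ be residuals of levels $j_1<\dots<j_p$, and write $t_s=\langle v_s,x\rangle$. We prove by induction on $p$ that
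$$Q_{j_p}\Big[\prod_{s\le p}(1+t_s^2)\Big]\le C_p. \tag{10}$$
Put $W=\prod_{s<p}(1+t_s^2)$. Since weights only decrease, $Q_{j_p}[W]\le C_{p-1}$, with $C_0=1$.

The first two derivatives of $W$ along $v_p$ are bounded in absolute value by a constant times $W$. Thus
$$v_p^\top(\mathcal HW)v_p=(t_p^2-\|v_p\|^2)W-2t_p\partial_{v_p}W+\partial_{v_p}^2W\ge(t_p^2/2-C_p')W.$$
The function $W$ is a sum of $2^{p-1}$ monomials, each used at level $j_p$. By (9), the $Q_{j_p}$-integral of the left side is at most $2^p\|\Gamma\|_F^2$. This proves (10), with constants depending only on $p$ and $\Gamma$. In particular, $Q[m^2]\le C_p$ for the final weights.

**Gaussian moments.** We prove the second part of (d) by induction on $p$. The case $p=0$ is trivial.

Passing from $Q_{j_p}$ to the final $Q$ removes $o(1)$ mass. By (10) and Cauchy–Schwarz, it changes the integral of $g$ times any subproduct of $t_1\cdots t_p$ by $o(1)$. The case $p=1$ follows, since $Q_{j_1}[gt_1]=0$.

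For $p\ge2$, put $F=t_1\cdots t_{p-2}$. Then
$$v_{p-1}^\top(\mathcal HF)v_p=m-m',$$
where $m'$ is a linear combination of proper subproducts, with coefficients bounded in terms of $p$ and $\Gamma$. Since $\gamma(\mathcal HF)=0$, we have $\gamma(m)=\gamma(m')$. By (9),
$$|Q[g(m-m')]|\le2\|\Gamma\|_F^2/K+o(1).$$
Applying the induction hypothesis to the terms of $m'$ completes the proof. ∎

## C Detailed Optimality Analysis

We first prove two lemmas, and then the theorems.

Let $0\preceq E\preceq I_r$. Write $\gamma_E$ for the law of an $r\times n$ matrix with independent $N(0,E)$ columns. Let $\pi_E$ be the law of $(Y,a,t)$ given by
$$t=EZ+\zeta,\qquad a=Z-t, \tag{11}$$
where $(Y,Z)\sim\pi$ and, independently, $\zeta\sim\gamma_{E-E^2}$. This law is weakly continuous in $E$.

If $\Pi$ is a fixed projector and $E=B^\top(I-\Pi)B$, then (1) shows that a clean task satisfies
$$\big(Y,\ B^\top\Pi X,\ B^\top(I-\Pi)X\big)\sim\pi_E. \tag{12}$$

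**Lemma 5.** *Suppose $\alpha\pi_E\le\nu\otimes\gamma_E$, where $\nu$ is a measure in the variables $(Y,a)$ of mass at most one. Then $U=\operatorname{range}(E)$ is hideable. Consequently, $\operatorname{tr}E\le h(\alpha)$.*

*Proof.* We have $t\in U^n$, so $a_\perp=Z_\perp$. We may therefore identify $(Y,a)$ with $(\Xi,a_U)$, and then $Z_U=a_U+t$. The law $\gamma_E$ is equivalent to Lebesgue measure on $U^n$.

Take a $\lambda\otimes\gamma_U$-null set. After discarding a $\lambda$-null set of values $\xi$, all its sections are Lebesgue null. Its preimage under $(\xi,a_U,t)\mapsto(\xi,a_U+t)$ is then $\nu\otimes\gamma_E$-null, and hence $\pi_E$-null. So the density $\varrho$ in Definition 1 exists.

If $Z_U$ were standard Gaussian and independent of $\Xi$, then (11) would give $\operatorname{Cov}(t)=\operatorname{Cov}(t,Z_U)=E$ in each column. In that case $t$ would be independent of $(\Xi,a_U)$. Write $\lambda'$ for the resulting law of $(\Xi,a_U)$. Its first marginal is $\lambda$.

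The actual law $\pi_E$ thus has density $\varrho(\xi,a_U+t)$ with respect to $\lambda'\otimes\gamma_E$. Let $\chi$ be the density of the absolutely continuous part of $\nu$ with respect to $\lambda'$. The hypothesis gives
$$\alpha\varrho(\xi,a_U+t)\le\chi(\xi,a_U)\quad\text{almost everywhere.}$$
By Fubini's theorem, $\alpha\operatorname*{ess\,sup}_z\varrho(\xi,z)\le\chi(\xi,a_U)$ for $\lambda'$-almost every $(\xi,a_U)$. Integration gives $\alpha S(U)\le1$. Finally, $\operatorname{tr}E\le\operatorname{rank}E=\dim U$. ∎

**Lemma 6.** *Under the assumptions of Lemma 1, for either variant and every $\delta>0$, there is a depth $K$ such that $\operatorname{err}(V_K)\le h(\alpha)+\delta$ with high probability.*

*Proof.* **Step 1: a uniform law of large numbers.** Fix a compactly supported Lipschitz function $\psi:\mathcal Y\times\mathbb R^{2q\times n}\to[0,1]$. With high probability,
$$\sup_{\|A\|_F\le\|\Gamma\|_F}\Big|\frac1M\sum_{i\text{ clean}}\psi(Y_i,A^\top X_i)-\alpha\,\mathbb E\psi(Y,A^\top X)\Big|=o(1), \tag{13}$$
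where $A\in\mathbb R^{d\times2q}$.

Indeed, a $1/d$-net has size $e^{O(d\log d)}$, and $M/(d\log d)\to\infty$. Hoeffding's inequality therefore handles the net. Moving to a net point costs $o(1)$, because $\mathbb E\|X\|_F=O(\sqrt d)$. Fix a sequence $\psi_1,\psi_2,\dots$ of such functions that is uniformly dense among the continuous, compactly supported $[0,1]$-valued functions.

**Step 2: a stable run of levels.** Suppose the lemma fails. For every $k$, take $K=k^2+1$. We can choose a dimension, an instance and an outcome such that:

* $\operatorname{err}(V_K)>h(\alpha)+\delta$;
* Lemma 1 holds, and (13) holds for $\psi_1,\dots,\psi_K$;
* all the $o(1)$ terms in these statements are at most $1/K$.

The rest of the proof concerns this deterministic sequence, as $k\to\infty$.

Put $\mu_j=(I-\Pi_j)\mu$. The subspaces are nested, so $\|\mu_i-\mu_j\|_F^2=\|\mu_i\|_F^2-\|\mu_j\|_F^2$ for $j\ge i$. By the pigeonhole principle, some $i$ with $1\le i\le K-k$ satisfies
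$$\|\mu_i-\mu_j\|_F^2\le\|\Gamma\|_F^2/k\qquad(i\le j\le i+k). \tag{14}$$
Define
$$E_k=B^\top(I-\Pi_i)B,\qquad \bar a=\mu^\top\Pi_iX,\qquad \bar t_j=\mu_j^\top X.$$
Let $\rho_k$ be the image of $Q$ under $(Y,\bar a,\bar t_i)$. Pass to a subsequence on which $E_k\to E$ and $\rho_k$ converges vaguely to a measure $\rho$ of mass at most one. Since $V_i\subseteq V_K$,
$$\operatorname{tr}E\ge h(\alpha)+\delta. \tag{15}$$

By Lemma 1(b), the variables $\bar t_i$ are tight under $Q$. Hence $\int f\chi\,d\rho_k\to\int f\chi\,d\rho$ whenever $f(Y,\bar a)$ is continuous with compact support and $\chi(\bar t)$ is bounded and continuous.

**Step 3: the limit is a product measure.** Fix $f=f_l$ with $l\ge1$, and a monomial $m$ of degree $p$ in the entries of $\bar t_i$. For large $k$, define $m_k$ by replacing the $s$-th factor of $m$ with the corresponding entry of $\bar t_{i+s}$.

By (14) and Lemma 1(b), each factor changes by a quantity that tends to zero in $L^2(Q)$. Therefore $m_k-m\to0$ in $Q$-measure. Also $Q[m_k^2]\le C_p$ by Lemma 1(d).

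Clipping $m_k$ to $[-R,R]$ changes $Q[fm_k]$ by at most $C_p/R$. For fixed $R$, the clipped versions of $m_k$ and $m$ have the same limiting integrals against $f$, and so do their squares. Letting $k\to\infty$ and then $R\to\infty$ gives
$$\int fm^2\,d\rho\le C_p,\qquad Q[fm_k]\to\int fm\,d\rho.$$

Let $g=f(Y,A_i^\top X)$. By Lemma 1(c) and uniform continuity, $g-f(Y,\bar a)\to0$ in $L^2(Q)$. Let $\bar\gamma$ be the image of $\gamma_E$ under $\Gamma^\top$. By (14), $\gamma(m_k)\to\int m\,d\bar\gamma$. Lemma 1(d) now yields
$$\int fm\,d\rho=\int f\,d\rho\,\int m\,d\bar\gamma.$$

Since a Gaussian law is determined by its moments, the $\bar t$-marginal of $f\rho$ is $(\int f\,d\rho)\bar\gamma$. The $f_l$ are dense, so $\rho=\bar\nu\otimes\bar\gamma$, where $\bar\nu$ is the $(Y,\bar a)$-marginal of $\rho$.

**Step 4: the limit contains the clean law.** Apply (13) with $A=[\Pi_i\mu,\ \mu_i]$. Together with Lemma 1(a) and (12), it gives, for every $l$,
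$$\int\psi_l\,d\rho\ge\alpha\int\psi_l(Y,\Gamma^\top a,\Gamma^\top t)\,d\pi_E.$$
By density, the corresponding inequality holds between the measures. The matrix $\Gamma^\top$ has a left inverse. Applying it to the last two variables gives $\alpha\pi_E\le\nu\otimes\gamma_E$, for a measure $\nu$ of mass at most one. Lemma 5 then contradicts (15). ∎

### Proof of Theorem 1

Let $U$ be hideable, with $\dim U=h(\alpha)$. Fix a representation $B_0$. Set $B=OB_0$, where $O$ is uniform among the orthogonal maps that fix $B_0U^\perp$ pointwise.

**The training set can be made independent of $O$.** Put $\varrho^*(\xi)=\operatorname*{ess\,sup}_z\varrho(\xi,z)$. Define a task law $P_*$ as follows. Draw $\Xi=(Y,Z_\perp)$ from $\varrho^*\lambda/S(U)$. Let $X$ be $B_0Z_\perp$ plus independent standard Gaussian columns in the orthogonal complement of $B_0U^\perp$. This law does not depend on $O$.

The clean task law $P_B$ has density
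$$S(U)\,\frac{\varrho(\xi,\Pi_UB^\top X)}{\varrho^*(\xi)}\le\frac1\alpha$$
with respect to $P_*$. The adversary can therefore draw OOD tasks from $(P_*-\alpha P_B)/(1-\alpha)$. The training tasks are then i.i.d. from $P_*$.

**The validation set reveals little.** Concatenate the validation inputs as $X'=BZ'+G'$, where the columns of $G'$ are orthogonal to $B$. Let $L$ be the span of $BU^\perp$ and the columns of $X'$. Fix a unit vector $u\in U$.

Every vector of $L$ has the form $Bz+X's$ with $z\in U^\perp$. Its inner product with $Bu$ is $u^\top Z's$. With high probability, its norm is at least $\|G's\|\ge\sqrt{d/2}\,\|s\|$ for all $s$. On that event, $\|\Pi_LBu\|^2\le2\|Z'\|_F^2/d$. Hence
$$\mathbb E\|\Pi_LBu\|^2=O(N/d)+o(1)=o(1).$$

We can generate $X'$ as $OX'_0$, where $X'_0$ is generated from $B_0$. Given $X'_0$, $X'$ and the labels, $O$ is uniform among the allowed maps that send $X'_0$ to $X'$. The component of $Bu$ in $L^\perp$ is therefore conditionally spherically symmetric. The training set and the learner's random choices give no further information about it.

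Let $k_d=o(d)$ bound the output dimension. Then
$$\mathbb E\|\Pi_VBu\|^2\le\mathbb E\|\Pi_{V+L}Bu\|^2\le\mathbb E\|\Pi_LBu\|^2+\frac{k_d}{d-r-n'N}=o(1).$$
Summing over an orthonormal basis of $U$ gives $\mathbb E\operatorname{err}(V)\ge h(\alpha)-o(1)$. The supremum over $B$ is at least this average. ∎

### Proofs of Theorems 2 and 3

We may assume $\epsilon<1$. Choose $K$ from Lemma 6 with $\delta=\epsilon/2$. Lemma 1 bounds $\dim V_K$.

NSR-T uses $d^{O(K)}$ tasks and operations, which proves the first part of Theorem 2. NSR-V makes at most $M=O(d^2)$ filter steps in dimension $D+D^2$. It then forms a constant number of $D\times D$ matrices. Its running time therefore has an absolute exponent. It remains to reduce the output dimension to $r$.

**Under Assumption 2.** Here $\mu=B\Gamma$, with $\Gamma$ from that assumption. By (8) and the dimension bounds, a fresh validation average satisfies $\|\Pi_K(\hat\mu-\mu)\|_F=o(1)$ with high probability. For NSR-T this needs only $N\to\infty$.

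Let $\widehat V$ be the top $r$-dimensional left singular space of $\Pi_K\hat\mu$. Since $\Pi_K\mu$ has rank at most $r$, the Eckart–Young theorem gives
$$\|(I-\Pi_{\widehat V})\Pi_K\mu\|_F\le2\|\Pi_K(\hat\mu-\mu)\|_F=o(1).$$
Multiplying by a right inverse of $\Gamma$ gives $\|(I-\Pi_{\widehat V})\Pi_KB\|_F=o(1)$. Thus $\operatorname{err}(\widehat V)\le\operatorname{err}(V_K)+o(1)$. This proves Theorem 2(i) and Theorem 3.

**When $\pi'=\pi$ and $h(\alpha)=0$.** Enlarge $V_K$ to a fixed dimension $k_0$, with orthonormal basis matrix $W$. With high probability, $A=W^\top B$ belongs to the compact set
$$\mathcal C=\{A\in\mathbb R^{k_0\times r}:\tfrac12I\preceq A^\top A\preceq I\}.$$
A projected validation task $(Y,W^\top X)$ has characteristic function
$$\phi_A(\omega,T)=e^{-\|T\|_F^2/2}\,\Psi(\omega,A^\top T),$$
where
$$\Psi(\omega,R)=e^{\|R\|_F^2/2}\,\mathbb E_\pi e^{\mathrm i\langle\omega,Y\rangle+\mathrm i\langle R,Z\rangle}.$$

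We claim that $\phi_A$ determines the column space of $A$. Otherwise there are $A,A'\in\mathcal C$ with $\phi_A=\phi_{A'}$, and a vector $s$ with $A'^\top s=0$ and $u=A^\top s\ne0$.

Replace $T$ by $T+sv^\top$, for $v\in\mathbb R^n$. Since $A^\top$ is onto, we obtain $\Psi(\omega,R+uv^\top)=\Psi(\omega,R)$ for all $\omega$, $R$ and $v$. For $U=\operatorname{span}(u)$, this says that $Z_U$ is standard Gaussian and independent of $(Y,Z_\perp)$. Then $S(U)=1$, which contradicts $h(\alpha)=0$.

Measure distances between characteristic functions in $L^2$ of a standard Gaussian law on $(\omega,T)$. Both $\phi_A$ and the projector onto the columns of $A$ are continuous on $\mathcal C$. By the claim and compactness, sufficiently close characteristic functions have uniformly close projectors.

The empirical characteristic function has expected squared distance at most $1/N$ from $\phi_A$. Choose the closest $\phi_{\widehat A}$ over a sufficiently fine fixed net of $\mathcal C$. With high probability, the column space of $W\widehat A$ has error at most $\operatorname{err}(V_K)+\epsilon/2$. This proves Theorem 2(ii). ∎

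### Proof of Corollary 1

By Theorem 1 and Theorem 2(ii), arbitrarily small error is attainable exactly when $h(\alpha)=0$. It remains to show that every line $U'$ in a hideable subspace $U$ is hideable.

We have
$$\alpha\operatorname{Law}(\Xi,Z_U)\le(\alpha\varrho^*\lambda)\otimes\gamma_U,$$
and the first factor has mass at most one. Move the Gaussian coordinates of $U$ that are orthogonal to $U'$ into the first factor. Lemma 5 with $E=\Pi_{U'}$ then shows that $U'$ is hideable. ∎

## D Proof of Proposition 1

**(a)** The density in Definition 1 exists for $n$ examples exactly when it exists for one, and it is then a product. Its essential supremum and the integral both factor. Hence $S_n(U)=S_1(U)^n$.

**(b)** Fix a label pattern $y$ and features $z$ with no zero column. By symmetry of $\theta$, the probability $\Pr(Y=y\mid Z=z)$ is an average of numbers of the form
$$\tfrac12\big((1-\eta)^k\eta^{n-k}+\eta^k(1-\eta)^{n-k}\big).$$
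Each is at most $p_*=\frac12((1-\eta)^n+\eta^n)$, because
$$\big((1-\eta)^k-\eta^k\big)\big((1-\eta)^{n-k}-\eta^{n-k}\big)\ge0.$$

Now let $U\ne\{0\}$, choose a unit vector $u\in U$, and fix $Z_\perp$. Take $Z_U=s\,uy^\top$ and let $s\to\infty$. The noiseless pattern tends to $y\operatorname{sign}\langle\theta,u\rangle$, so the conditional probability tends to $p_*$.

This probability is continuous wherever no column vanishes. Its essential supremum is therefore $p_*$. By (2), $S(U)=2^np_*$ for every nonzero $U$, which gives the stated formula.

**(c)** Suppose a nonzero $U$ has $S(U)<\infty$, and choose a unit vector $u\in U$. Then $\operatorname{Law}(\Xi,Z_U)\le(\varrho^*\lambda)\otimes\gamma_U$.

In regression, taking marginals gives a finite measure $\nu$ such that, for almost every $s$ and every positive integer $R$,
$$\Pr\big(|y_1|>R\ \big|\ \langle u,z_1\rangle=s\big)\le\nu(|y_1|>R).$$
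As $s\to\infty$, the lower limit of the left side is at least $\Pr(\langle\theta,u\rangle\ne0)>0$. The right side tends to zero as $R\to\infty$. This is a contradiction.

In prototype classification, taking marginals gives $\mathbb Ee^{s\langle u,z_1\rangle}\le S(U)e^{s^2/2}$. Hence $\mathbb Ee^{s\langle u,\theta\rangle}\le S(U)$ for all real $s$. This forces $\langle u,\theta\rangle=0$ almost surely, which is again a contradiction. ∎
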